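\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\epsagn}{\varepsilon_{\mathrm{agn}}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Ber}{\operatorname{Ber}}
\newcommand{\hamming}{d_{\mathrm H}}

\title{Minimax Rates for Agnostic Direct Sums at a Fixed Marginal}
\author{Claude}
\date{Autonomous unpublished manuscript}

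\begin{document}
\maketitle

\begin{abstract}
More, Das, and Gupta~\cite{MDG} showed that the $r$-fold direct sum of a class of two concepts can have agnostic learning curve of order $n^{-1/2}$ or $\sqrt{r/n}$. We ask what the rate is when the $r$ inputs are independent draws from a fixed distribution, while the labels remain arbitrary. For every class of two concepts we determine it up to universal constants, for all $n$, $r$, and marginals. For every class of DS dimension $d$, the hardest pair of concepts determines it up to a factor $O(\sqrt{d\log(en)})$, whatever the value of $r$. A trichotomy without logarithmic losses follows. The rate is $n^{-1/2}$, or $n^{-1/2}+(\log r)/n$, or $\sqrt{r/n}$ for infinitely many $r$, according as the infimum of the positive distances between concepts is one, strictly between zero and one, or zero.
\end{abstract}

\section{Introduction}

For a concept class $C\subseteq\Y^{\X}$, the direct sum $C^r$ of Hanneke, Moran, and Waknine~\cite{HMW} consists of the functions
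\[
  (c_1\otimes\cdots\otimes c_r)(x_1,\ldots,x_r)=\bigl(c_1(x_1),\ldots,c_r(x_r)\bigr),
  \qquad c_j\in C.
\]
A prediction counts as correct only if all $r$ coordinates are correct. More, Das, and Gupta~\cite{MDG} compared two classes on $\{0,1\}$: the class $\F$ of constants, and the class $\G$ formed by zero and the identity. The agnostic rate of $\F^r$ is $n^{-1/2}$, and that of $\G^r$ is $\min\{1,\sqrt{r/n}\}$.

Their hard inputs for $\G^r$ are the standard basis vectors. The coordinates of such an input are dependent, and the law of each coordinate changes with $r$. We ask what remains of the separation when one input distribution $\mu$ is fixed and the $r$ inputs are drawn from it independently. No assumption is made on the labels. Each label may depend on all the inputs and on the other labels, so the problem does not split into $r$ separate problems.

We answer this question for every PAC learnable class. For $\G$ with uniform inputs, the sample complexity falls from order $r/\varepsilon^2$ to order
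\[
  \frac1{\varepsilon^2}+\frac{\log r}{\varepsilon},
\]
and no finite class under a fixed marginal needs more. For thresholds on the unit interval it remains of order $r/\varepsilon^2$. In general the rate is governed by the set of distances between concepts. The two rates of~\cite{MDG} reappear as the values of a single formula at the distances $1$ and $1/r$.

We know of no earlier determination of these rates. Fixed marginals are considered in~\cite{HMW} for realizable learning. The distribution-free multiclass bounds of~\cite{Cohen,Pabbaraju,Li} give no better than $\sqrt{r/n}$ for $\G^r$. The same is true of the covering method of Benedek and Itai~\cite{BI}, since under uniform inputs the $2^r$ hypotheses are pairwise at distance at least $1/2$. Holzman, Moran, and Shlimovich~\cite{HMS} study uniform estimation of probabilities in product spaces. Our rate is faster than uniform convergence of empirical risks. Indeed, with uniform inputs and $Y=0^r$, the losses of the $r$ members of $\G^r$ with one identity factor are independent fair bits, so the largest deviation is at least of order $\min\{1,\sqrt{(\log r)/n}\}$.

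The upper bound has two steps, and each has precedents. We first find a list, of length independent of $r$, that contains a hypothesis sharing all but a few factors with the best one. Lists of this kind occur in the approximate decoding of direct product codes by Impagliazzo, Jaiswal, Kabanets, and Wigderson~\cite{IJKW}, where all factors are equal and the decoder may make queries. We then refine the list by chaining. Approximating a hypothesis only where it is correct is a device from~\cite{HMRST,Cohen}. Ashkezari and Ben-David~\cite{AB} chain such approximations in online learning, using a version of identity~\eqref{eq:identity} below, and chaining with prior weights appears in~\cite{AudibertBousquet}.

\section{Preliminaries}

Fix a distribution $\mu$ on $\X$. For a distribution $D$ on $\X^r\times\Y^r$, let $L_D(f)=\Prb_D(f(X)\neq Y)$ and $L_D(C^r)=\inf_{h\in C^r}L_D(h)$. The agnostic learning curve at the marginal $\mu^r$ is
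\[
  \epsagn(n\mid C^r,\mu^r)
  =\inf_A\ \sup_{D:\,D_X=\mu^r}\Bigl(\E_{S\sim D^n}L_D(A(S))-L_D(C^r)\Bigr).
\]
The rule $A$ may depend on $\mu$ and may be improper. We make the customary measurability assumptions, which are automatic when $\X$ and $\Y$ are countable. The letters $K$ and $\kappa$ denote positive universal constants, which may change from line to line unless they carry a subscript. Logarithms are natural.

The distance between two functions on $\X$ is $\rho(c,c')=\mu(c\neq c')$, and the \emph{distance set} of $C$ is
\[
  \Delta=\{\rho(c,c'):c,c'\in C\}.
\]
A class is \emph{$b$-separated} if its distinct members are at distance at least $b$. For $g,h\in C^r$, let $\hamming(g,h)$ be the number of factors in which they differ. We put
\[
  \lambda(p)=\log\frac1{1-p},\qquad \lambda(1)=\infty,
\]
so that $\lambda(p)\geq p$ always, and $\lambda(p)\leq2p$ for $p\leq1/2$.

For a predictor $f:\X^r\to\Y^r$, write
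\[
  Z_f=\{(x,y):f(x)=y\},\qquad s(f)=D(Z_f)=1-L_D(f),\qquad
  \delta(f,g)=D(Z_f\mathbin{\triangle}Z_g).
\]
Then $\delta$ is a pseudometric, and
\begin{equation}\label{eq:identity}
  \delta(h,f)=2D(Z_h\setminus Z_f)+s(f)-s(h).
\end{equation}
We allow a formal predictor $\bot$ with $Z_\bot=\emptyset$. A rule that outputs $\bot$ can output any function instead without increasing its loss.

The DS dimension of $C$ is the largest number of points on which $C$ has a finite nonempty set of patterns with the following property: for each pattern and each of the points, another pattern in the set differs from it at that point only. For binary classes it is the VC dimension. We use it only through the next lemma, which combines Pabbaraju's bound on the one-inclusion density with the results of~\cite{HLW,ACSZ}. A \emph{leave-one-out mistake} of a rule on a sample is an example that the rule misclassifies when trained on the other examples.

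\begin{lemma}[{\cite[Theorem~1 and Corollary~1.1]{Pabbaraju}; \cite{HLW,ACSZ}}]\label{lem:oig}
Let $C$ have DS dimension at most $d$, where $d\geq1$.
\begin{enumerate}
\item[(i)] There is a rule $Q$, invariant under reordering the sample, that makes at most $d$ leave-one-out mistakes on every sample labeled by a member of $C$.
\item[(ii)] For every $t>0$ there is a rule that, given $m$ independent inputs from $\mu$ labeled by any $c\in C$, outputs $f$ with $\rho(f,c)\leq K_0(d+t)/m$ with probability at least $1-e^{-t}$.
\end{enumerate}
\end{lemma}

Three further facts will be needed. First, empirical risk minimization over a finite class $H$ has expected excess risk at most $K\min\{1,\sqrt{(\log|H|)/n}\}$; see~\cite[Chapter~12]{DGL}. Second, we use the counting argument behind the Johnson bound. For $0<\beta\leq1$,
\begin{equation}\label{eq:johnson}
  \Prb(E_i)\geq\beta\ \text{ and }\ \Prb(E_i\cap E_j)\leq\beta^2/4\quad(1\leq i\neq j\leq N)
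  \qquad\Longrightarrow\qquad N\leq2/\beta.
\end{equation}
Otherwise, by inclusion--exclusion, the union of $\lceil2/\beta\rceil$ of the events would have probability at least $2-3/4$. Third, Assouad's lemma and Pinsker's inequality give the following.

\begin{lemma}[{\cite[Chapter~2]{Tsybakov}}]\label{lem:assouad}
Let $P_\theta$, $\theta\in\{-1,+1\}^k$, be distributions with $\KL(P_\theta\|P_{\theta'})\leq1/16$ whenever $\theta$ and $\theta'$ differ in one coordinate. For every estimator $\widehat\theta$ there is a $\theta$ with $\E_\theta\hamming(\widehat\theta,\theta)\geq3k/8$.
\end{lemma}

\section{Main results}

For $n,r\geq1$, define the continuous function
\[
  \psi_{n,r}(p)=
  \begin{cases}
    \min\left\{rp,\ r\sqrt{\dfrac pn}\right\},&0\leq p\leq\dfrac1r,\\[1.1em]
    \min\left\{1,\ \dfrac1{\sqrt{pn}}+\dfrac{\log(pr)}{\lambda(p)\,n}\right\},&\dfrac1r<p\leq1.
  \end{cases}
\]

\begin{theorem}[Two concepts]\label{thm:pair}
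If $C=\{c_0,c_1\}$ and $\rho(c_0,c_1)=p$, then for all $n,r\geq1$,
\[
  \kappa\,\psi_{n,r}(p)\leq\epsagn(n\mid C^r,\mu^r)\leq K\,\psi_{n,r}(p).
\]
\end{theorem}

The two rates of~\cite{MDG} are $\psi_{n,r}(1)=n^{-1/2}$ and $\psi_{n,r}(1/r)=\min\{1,\sqrt{r/n}\}$. For a general class, the relevant distances are those closest to $1/r$ on either side:
\[
  a=\sup\bigl(\Delta\cap[0,1/r]\bigr),\qquad b=\inf\bigl(\Delta\cap(1/r,1]\bigr).
\]

\begin{theorem}[Reduction to the hardest pair]\label{thm:main}
Let $C$ have DS dimension at most $d$, where $d\geq1$. For every $\mu$ and all $n,r\geq1$,
\begin{equation}\label{eq:sandwich}
  \kappa\sup_{p\in\Delta}\psi_{n,r}(p)
  \leq\epsagn(n\mid C^r,\mu^r)
  \leq K\sqrt{d\log(en)}\,\sup_{p\in\Delta}\psi_{n,r}(p).
\end{equation}
More precisely,
\begin{equation}\label{eq:upper}
  \epsagn(n\mid C^r,\mu^r)\leq K\left(
  \min\left\{ra,\ r\sqrt{\frac{da}{n}\log\frac e{ra}}\right\}
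  +\sqrt{\frac d{bn}}+\frac{\log(br)}{\lambda(b)\,n}\right).
\end{equation}
The first term is zero if $a=0$, and the other two are omitted if no distance exceeds $1/r$.
\end{theorem}

\begin{corollary}[Trichotomy]\label{cor:three}
Let $C$ have finite DS dimension and $\Delta\neq\{0\}$, and put $\gamma=\inf(\Delta\setminus\{0\})$. Up to factors depending only on $C$ and $\mu$, and for all $n\geq1$, the curve $\epsagn(n\mid C^r,\mu^r)$ equals
\begin{enumerate}
\item[(i)] $n^{-1/2}$ for all $r$, if $\gamma=1$;
\item[(ii)] $\min\{1,\ n^{-1/2}+(\log r)/n\}$ for all $r$, if $0<\gamma<1$;
\item[(iii)] $\min\{1,\sqrt{r/n}\}$ for all $r$ in an infinite set, if $\gamma=0$. This is an upper bound for every $r$.
\end{enumerate}
\end{corollary}

Thus the coefficient of $n^{-1/2}$ cannot grow like $\sqrt{\log r}$, or like $r^\alpha$ with $0<\alpha<1/2$. Section~\ref{sec:pair} contains the lower bounds. Sections~\ref{sec:list} and~\ref{sec:chain} carry out the two steps of the upper bound, and Section~\ref{sec:general} completes the proofs.

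\subsection{Direct sums of two concepts}\label{sec:pair}

Let $C=\{c_0,c_1\}$ with $\rho(c_0,c_1)=p>0$; the case $p=0$ is trivial. For $v\in\{0,1\}^r$, write $h_v=c_{v_1}\otimes\cdots\otimes c_{v_r}$. For $x\in\X^r$, let
\[
  V(x)=\{j:c_0(x_j)\neq c_1(x_j)\}.
\]
Then $h_v(x)=h_{v'}(x)$ exactly when $v$ and $v'$ agree on $V(x)$. Under $\mu^r$, each $j$ belongs to $V(X)$ independently with probability $p$.

\begin{proposition}\label{prop:pair}
We have $\epsagn(n\mid C^r,\mu^r)\geq\kappa\,\psi_{n,r}(p)$. If $p\leq1/r$, then also $\epsagn(n\mid C^r,\mu^r)\leq K\psi_{n,r}(p)$.
\end{proposition}

\begin{proof}
We first place the construction of~\cite{MDG} inside the product distribution. Let $k=\min\{r,\lfloor1/p\rfloor\}$. For $j\leq k$, the events $E_j=\{x:V(x)\cap[k]=\{j\}\}$ are disjoint and have probability $w=p(1-p)^{k-1}\geq p/e$. Put $\alpha=\frac1{16}\min\{1,(nw)^{-1/2}\}$. For $\theta\in\{-1,+1\}^k$, define $D_\theta$ by drawing $X\sim\mu^r$ and setting $Y=h_v(X)$, where $v_j=0$ for $j>k$ and the other bits are conditionally independent with
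\[
  \Prb(v_j=1\mid X)=\tfrac12+\alpha\theta_j\one\{X\in E_j\}.
\]
On $E_j$ there are two possible labels, with probabilities $1/2\pm\alpha$. Elsewhere the label is uniform on the predictions of the $h_v$ with $v$ supported in $[k]$. Hence the hypothesis with $v_j=(1+\theta_j)/2$ for $j\leq k$, and $v_j=0$ otherwise, predicts a most likely label at every input.

Given any predictor $f$, set $\widehat\theta_j=+1$ if $f$ predicts the label corresponding to $v_j=1$ on at least half of the mass of $E_j$, and $\widehat\theta_j=-1$ otherwise. Each incorrect $\widehat\theta_j$ contributes at least $2\alpha\cdot w/2$ to the excess risk. For neighboring $\theta,\theta'$,
\[
  \KL(D_\theta^n\|D_{\theta'}^n)
  =nw\KL\bigl(\Ber(\tfrac12+\alpha)\,\big\|\,\Ber(\tfrac12-\alpha)\bigr)
  \leq16nw\alpha^2\leq\tfrac1{16}.
\]
Lemma~\ref{lem:assouad} therefore gives
\[
  \epsagn(n\mid C^r,\mu^r)\geq\tfrac38k\alpha w\geq\kappa\min\{kp,\ k\sqrt{p/n}\}.
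\]
If $p\leq1/r$, then $k=r$ and this is the claim. If $p>1/r$, then $k\geq1/(2p)$ and we obtain $\kappa\min\{1,(pn)^{-1/2}\}$.

Next we obtain the logarithmic term, for $1/r<p<1$. Let
\[
  \pi=\min\left\{1,\frac{\log(pr)}{2\lambda(p)n}\right\},
\]
and choose $\theta$ uniformly from $\{0,1\}^r$. Label each input by $h_\theta$ with probability $\pi$, and otherwise by a fresh uniformly random member of $C^r$. Call examples of the first kind clean. Every member of $C^r$ is optimal on examples of the second kind, so the excess risk of any $f$ is at least $\pi\mu^r(f\neq h_\theta)$.

Tell the learner which examples are clean, and let $N$ be their number. By Markov's inequality, $N\leq\log(pr)/\lambda(p)$ with probability at least $1/2$. Condition on such an $N$. Call $j$ hidden if it belongs to $V(X)$ for the test input $X$ but to $V(x)$ for no clean training input $x$. Coordinates are hidden independently, each with probability $p(1-p)^N\geq1/r$, so some coordinate is hidden with probability at least $1-1/e$. Its bit $\theta_j$ is still uniform given the data, and the learner then errs with probability at least $1/2$. The average excess risk is at least $(1-1/e)\pi/4$. The larger of our two lower bounds is at least $\kappa\,\psi_{n,r}(p)$.

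Finally, let $p\leq1/r$. All hypotheses coincide outside the event $V(X)\neq\emptyset$, which has probability $q\leq rp$. So empirical risk minimization has excess risk at most $rp$. Given that $N$ examples fall in this event, the finite-class bound makes its expected excess risk at most $Kq\sqrt{r/(N+1)}$. Since $\E[1/(N+1)]\leq1/(nq)$, Jensen's inequality bounds the average by $K\sqrt{rq/n}\leq Kr\sqrt{p/n}$.
\end{proof}

\subsection{Direct sums of a separated class}\label{sec:list}

In this section $1/r\leq b<1$, $\lambda=\lambda(b)$, and $B$ is a $b$-separated class of DS dimension at most $d$. It may be infinite. We begin with a single factor and no noise.

\begin{lemma}\label{lem:identify}
There are universal constants $K_1\geq4$ and $0<\kappa_1\leq1$ such that, for $m\geq K_1d/b$, some rule $R$ with values in $B$ has the following property. Given $m$ independent inputs from $\mu$ labeled by any $c\in B$, it outputs $c$ with probability at least $1-e^{-\kappa_1\lambda m}$.
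\end{lemma}

\begin{proof}
Whenever the instructions below specify no output, $R$ returns a fixed member of $B$.

Suppose that $\lambda\leq100$, so that $b\geq\lambda/(1+\lambda)\geq\lambda/101$. Take $K_1\geq6K_0$ and apply Lemma~\ref{lem:oig}(ii) with $t=bm/(6K_0)$. With probability at least $1-e^{-t}$ its output is within $b/3$ of $c$. Let $R$ return the member of $B$ within $b/3$ of that output; there is at most one.

Suppose that $\lambda>100$. Put $q=1-b=e^{-\lambda}$, $\beta=q^{1/4}$, and $t=\lfloor m/2\rfloor$. For each $T\subseteq[m]$ of size $t$, let $f_T$ be the output of $Q$ on the examples indexed by $T$, and set
\[
  B_T=\{c'\in B:\mu(c'=f_T)\geq\beta\}.
\]
Distinct members of $B$ agree with probability at most $q\leq\beta^2/4$, so $|B_T|\leq2/\beta$ by~\eqref{eq:johnson}. Let $R$ return a member of $\bigcup_TB_T$ consistent with the sample.

Averaging Lemma~\ref{lem:oig}(i) over the subsets of size $t+1$ shows that some $f_T$ errs on at most a fraction $d/(t+1)\leq1/2$ of the examples outside $T$. It is therefore correct on at least $m/4$ of them. Now fix $T$ and condition on its examples. If $c\notin B_T$, the probability of $m/4$ or more correct predictions outside $T$ is at most $2^m\beta^{m/4}$. The probability that a member of $B_T\setminus\{c\}$ is consistent with the examples outside $T$ is at most $(2/\beta)q^{m/2}$. Thus $R$ fails with probability at most
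\[
  2^m\bigl(2^mq^{m/16}+2q^{m/2-1/4}\bigr)\leq8^me^{-\lambda m/16}\leq e^{-\lambda m/32}.\qedhere
\]
\end{proof}

The next proposition is the only step of the upper bound that uses independence of the inputs. Neither the length nor the radius of its list depends on $r$.

\begin{proposition}\label{prop:list}
There is a universal constant $K_2\geq11$ with the following property. If $0<\sigma\leq1/2$ and
\begin{equation}\label{eq:sigma}
  \sigma\geq\sigma_0:=\frac{K_2}{n}\left(\frac db+\frac{\log(br)}{\lambda}\right),
\end{equation}
then some rule maps $2n$ examples to a nonempty list $\cL\subseteq B^r$ of size at most $2000\sigma^{-4}$ such that
\[
  \Prb\left(\min_{u\in\cL}\hamming(h,u)>\frac{K_2\log(1/\sigma)}{b}\right)\leq4e^{-\sigma n/8}
\]
for every $D$ with marginal $\mu^r$ and every $h\in B^r$ with $s(h)\geq\sigma$.
\end{proposition}

\begin{proof}
Set
\[
  m=\lfloor\sigma n/2\rfloor,\qquad
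  k=\left\lfloor\frac{4\log(2/\sigma)}{\kappa_1\lambda}\right\rfloor,\qquad
  \beta=\frac{\sigma^4}{1000},\qquad
  k'=2k+\frac{\log(4/\beta^2)}{b}.
\]
Since $\lambda\geq b$, a sufficiently large $K_2$ ensures that
\[
  m\geq\sigma n/4,\qquad m\geq K_1d/b,\qquad 2ebr\leq e^{\kappa_1\lambda m/2},\qquad k'\leq K_2\log(1/\sigma)/b.
\]
If $k\geq r$, any one-element list works, so assume $k<r$. We claim that
\begin{equation}\label{eq:binomial}
  \binom rt\leq e^{\kappa_1\lambda mt/2}\qquad\text{for }t\in\{k,k+1\}.
\end{equation}
This is trivial for $t=0$. Otherwise $t\geq1/(2b)$: this is clear if $b\geq1/2$, and if $b<1/2$ then $\lambda\leq2b$ and $k\geq\lfloor2/b\rfloor$. Hence $\binom rt\leq(er/t)^t\leq(2ebr)^t$, which proves the claim.

Split the sample into two halves. For each $T\subseteq[n]$ of size $m$, apply $R$ in every coordinate to the examples of the first half indexed by $T$. Call the result $u_T\in B^r$. For each $J\subseteq[r]$ of size $k$, define
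\[
  W_{T,J}=\{(x,y):u_{T,j}(x_j)=y_j\text{ for all }j\notin J\}.
\]
Accept the pair $(T,J)$ if $W_{T,J}$ contains at least $m$ examples of the second half. Among the $u_T$ that occur in accepted pairs, let $\cL$ be a maximal family with pairwise Hamming distances greater than $k'$. If this family is empty or has more than $2/\beta$ members, replace it by a fixed one-element list.

We first show that some accepted pair is close to $h$. By the Chernoff bound, each half contains at least $m$ examples in $Z_h$, except with total probability $2e^{-\sigma n/8}$. Given that the first half does, let $T$ index the first $m$ of them. These examples are independent with law $D(\cdot\mid Z_h)$. They are labeled by $h$, and their inputs have joint density at most $\sigma^{-m}$ with respect to $(\mu^r)^m$. Under $(\mu^r)^m$ the $r$ runs of $R$ are independent. Lemma~\ref{lem:identify} and~\eqref{eq:binomial} therefore bound the probability that $\hamming(u_T,h)>k$ by
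\[
  \sigma^{-m}\binom r{k+1}e^{-\kappa_1\lambda m(k+1)}
  \leq\sigma^{-m}e^{-\kappa_1\lambda m(k+1)/2}
  \leq\sigma^{-m}(\sigma/2)^{2m}\leq2^{-m}.
\]
Outside these exceptional events, some $J$ contains all coordinates in which $u_T$ and $h$ differ. Then $Z_h\subseteq W_{T,J}$, and $(T,J)$ is accepted.

Next we show that the maximal family is short. Condition on the first half. By a union bound and~\eqref{eq:binomial}, the probability of accepting any pair with $D(W_{T,J})<\beta$ is at most
\[
  \binom nm^2\binom rk\beta^m
  \leq\left[\left(\frac{4e}\sigma\right)^2\left(\frac2\sigma\right)^2\beta\right]^m\leq2^{-m}.
\]
Suppose that no such pair is accepted. If $\hamming(u_T,u_{T'})>k'$, then the two hypotheses have different factors in more than $\log(4/\beta^2)/b$ coordinates outside $J\cup J'$. On $W_{T,J}\cap W_{T',J'}$ their predictions agree in all these coordinates. By independence and separation,
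\[
  D(W_{T,J}\cap W_{T',J'})\leq(1-b)^{\log(4/\beta^2)/b}\leq\beta^2/4.
\]
By~\eqref{eq:johnson}, the family has at most $2/\beta$ members, and so it is not replaced. By maximality it has a member within $k+k'$ of $h$. The choice of $K_2$ can be enlarged so that $k+k'\leq K_2\log(1/\sigma)/b$ as well. The total failure probability is at most $2e^{-\sigma n/8}+2\cdot2^{-m}\leq4e^{-\sigma n/8}$.
\end{proof}

\subsection{Learning near a list}\label{sec:chain}

In this section $C$ has DS dimension at most $d$ and $D$ is arbitrary. For $u\in C^r$, define a rule $Q_u$ as follows. On the empty sample it outputs $\bot$. Otherwise, in coordinate $j$ it uses $u_j$ if $u_j$ is consistent with the $j$th coordinates of the sample, and it applies $Q$ to those coordinates if not.

\begin{lemma}\label{lem:ball}
Let $g\in C^r$ and $\hamming(g,u)\leq k$, where $k\geq1$. Draw $m$ examples from $D$, and let $f$ be the output of $Q_u$ on those that lie in $Z_g$. Then $\E D(Z_g\setminus Z_f)\leq2dk/m$.
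\end{lemma}

\begin{proof}
Consider a sample of at least two examples labeled by $g$. A coordinate with $u_j=g_j$ causes no leave-one-out mistake. Any other coordinate causes at most $d$ through $Q$, and at most one through $u_j$, because the omitted example must then be the only one on which $u_j$ errs. So $Q_u$ makes at most $(d+1)k\leq2dk$ leave-one-out mistakes. This bound is trivial for smaller samples.

Among $m+1$ independent examples, $\E D(Z_g\setminus Z_f)$ is the probability that the last one lies in $Z_g$ and is a leave-one-out mistake on the subsample in $Z_g$. By exchangeability this is at most $2dk/(m+1)$.
\end{proof}

The learner does not know which examples lie in $Z_g$. It will guess them on samples of increasing size, describing each guess by its difference from the correct set of the preceding predictor.

Fix an integer $i_0\geq0$, a starting predictor $f_{i_0}$, and positive integers $k_i$ for $i>i_0$. Put
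\begin{equation}\label{eq:Gamma}
  M_i=d\sum_{j=i_0+1}^ijk_j,\qquad
  \Gamma=\sum_{i>i_0}\sqrt{\frac{M_i}{2^in}}\leq4\sum_{j>i_0}\sqrt{\frac{djk_j}{2^jn}}.
\end{equation}
The inequality follows from subadditivity of the square root. We also note that, for $I\geq i_0$,
\begin{equation}\label{eq:last}
  2^{I+1}M_{I+1}>n\quad\Longrightarrow\quad 2^{-I}\leq2\sqrt{\frac{M_{I+1}}{2^{I+1}n}}\leq2\Gamma.
\end{equation}

\begin{proposition}\label{prop:chain}
Let $I\geq i_0$ satisfy $2^IM_I\leq n$. For $i_0<i\leq I$, let $\cL_i\subseteq C^r$ be a list with $1\leq|\cL_i|\leq e^{k_i}$. There is a rule using $2n$ examples whose output $\widehat f$ has the following property for every $D$, every predictor $h$, and every $\xi\geq1$. Suppose that $\delta(h,f_{i_0})\leq\xi2^{-i_0}$. Suppose also that for each $i_0<i\leq I$ there is an $h_i$ with $\delta(h,h_i)\leq\xi2^{-i}$ that is either $\bot$ or a member of $C^r$ within Hamming distance $k_i$ of $\cL_i$. Then
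\[
  s(h)-\E s(\widehat f)\leq\xi\,(3\cdot2^{-I}+43\Gamma).
\]
\end{proposition}

\begin{proof}
All sums and products over levels start at $i_0+1$. Use $n$ examples to form disjoint samples $S_i$ of sizes $n_i=dk_i2^i$ for $i_0<i\leq I$. This is possible because $\sum_{i\leq I}n_i\leq2^IM_I\leq n$. Let $\widehat s$ and $\widehat\delta$ be the empirical versions of $s$ and $\delta$ on the other $n$ examples.

A \emph{chain} of depth $t$, where $i_0\leq t\leq I$, consists of a center $u_i\in\cL_i$ and a set $U_i\subseteq[n_i]$ for each $i_0<i\leq t$. Let $f_i$ be the output of $Q_{u_i}$ on the examples of $S_i$ indexed by $U_i$. Let $N_i$ be the size of the symmetric difference between $U_i$ and the set of indices of examples in $S_i$ on which $f_{i-1}$ is correct. Define the cost $\ell_t$ by
\[
  e^{-\ell_t}=\prod_{i\leq t}\frac{(2^{-i})^{N_i}(1-2^{-i})^{n_i-N_i}}{|\cL_i|}.
\]
Given the earlier choices, each factor is a probability distribution on $(u_i,U_i)$. So the weights $e^{-\ell_t}$ of the chains of depth $t$ sum to one. Put $\eta_i=\frac12\sqrt{2^iM_i/n}\leq\frac12$. The rule selects a chain, of any depth, that maximizes
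\[
  \Phi=\widehat s(f_t)-\sum_{i\leq t}\left(\eta_i\widehat\delta(f_i,f_{i-1})+\frac{\ell_i}{n\eta_i}\right),
\]
and outputs its last predictor.

\emph{Selection.} Condition on the samples $S_i$. For a chain of depth $i$, let $\phi=\one_{Z_{f_i}}-\one_{Z_{f_{i-1}}}$ and
\[
  G=(\widehat s-s)(f_i)-(\widehat s-s)(f_{i-1})-\eta_i\widehat\delta(f_i,f_{i-1})-\frac{\ell_i}{n\eta_i}.
\]
Since $e^{z-z^2}\leq1+z$ for $|z|\leq1/2$, we have $\E_De^{\eta_i\phi-\eta_i^2\phi^2}\leq e^{\eta_i\E_D\phi}$. The empirical mean of $\phi^2$ is $\widehat\delta(f_i,f_{i-1})$, so $\E e^{n\eta_iG}\leq e^{-\ell_i}$. The maximum $G_i^*$ of $G$ over chains of depth $i$ thus satisfies $\Prb(G_i^*>z)\leq e^{-n\eta_iz}$, and $\E(G_i^*)_+\leq1/(n\eta_i)$. By telescoping, every chain satisfies
\[
  \Phi-s(f_t)\leq(\widehat s-s)(f_{i_0})+\sum_{i\leq I}(G_i^*)_+.
\]
Apply this to the selected chain, use its maximality, and take expectations. For any comparison chain determined by the $S_i$, we obtain
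\begin{equation}\label{eq:oracle}
  \E\bigl[s(\widehat f)\mid(S_i)_i\bigr]\geq s(f_t)
  -\sum_{i\leq t}\left(\eta_i\delta(f_i,f_{i-1})+\frac{\ell_i}{n\eta_i}\right)
  -\sum_{i\leq I}\frac1{n\eta_i}.
\end{equation}

\emph{The comparison chain.} For $i_0<i\leq I$, let $U_i$ index the examples of $S_i$ in $Z_{h_i}$, and choose $u_i\in\cL_i$ within distance $k_i$ of $h_i$. If $h_i=\bot$, choose any $u_i$; then $f_i=\bot$. Put $\zeta_i=D(Z_h\setminus Z_{f_i})$. Lemma~\ref{lem:ball} and the assumptions give
\begin{equation}\label{eq:deficit}
  \E\zeta_i\leq\xi2^{-i}+2\cdot2^{-i}\leq3\xi2^{-i},\qquad i_0\leq i\leq I.
\end{equation}
Stop the chain at the first $t\geq i_0$ with $s(f_t)\geq s(h)$, or at $t=I$ if there is none. By~\eqref{eq:identity},
\[
  \delta(h,f_i)\leq2\zeta_i\quad(i<t),\qquad
  \delta(h,f_t)=2\zeta_t+s(f_t)-s(h).
\]
Moreover $s(h)-s(f_t)\leq\zeta_I$, since the left side is nonpositive unless $t=I$. With $\eta_{i_0}=0$, the triangle inequality now gives
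\begin{align}
  s(h)-s(f_t)+\sum_{i\leq t}\eta_i\delta(f_i,f_{i-1})
  &\leq(1-\eta_t)\bigl(s(h)-s(f_t)\bigr)+2\sum_{i\leq t}\eta_i(\zeta_i+\zeta_{i-1})\notag\\
  &\leq\zeta_I+2\sum_{i\leq I}\eta_i(\zeta_i+\zeta_{i-1}).\label{eq:length}
\end{align}

\emph{Its cost.} The event $t\geq i$ depends only on the samples before $S_i$. On this event $\delta(h_i,f_{i-1})\leq\xi2^{-i}+2\zeta_{i-1}$. Given the earlier samples, $N_i$ has mean $n_i\delta(h_i,f_{i-1})$, so~\eqref{eq:deficit} yields $\E[N_i\one\{t\geq i\}]\leq13\xi dk_i$. Also
\[
  0\leq\ell_i-\ell_{i-1}\leq k_i+iN_i+2\cdot2^{-i}n_i\leq3dk_i+iN_i.
\]
Summing these increments gives
\begin{equation}\label{eq:cost}
  \E[\ell_i\one\{t\geq i\}]\leq\sum_{j\leq i}\E[(\ell_j-\ell_{j-1})\one\{t\geq j\}]\leq16\xi M_i.
\end{equation}
Combining~\eqref{eq:oracle}--\eqref{eq:cost} and using $M_i\geq1$,
\[
  s(h)-\E s(\widehat f)
  \leq3\xi2^{-I}+\xi\sum_{i\leq I}\left(18\eta_i2^{-i}+\frac{17M_i}{n\eta_i}\right)
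  \leq\xi\,(3\cdot2^{-I}+43\Gamma).\qedhere
\]
\end{proof}

\subsection{Direct sums of a general class}\label{sec:general}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Enlarging a class can only increase the excess risk of a predictor. The lower bound therefore follows by applying Proposition~\ref{prop:pair} to each pair in $C$.

We prove~\eqref{eq:upper} with $4n$ examples in place of $n$. Put $\tau=ra\leq1$, and suppose first that some distance exceeds $1/r$. Let $B$ be a maximal $b$-separated subset of $C$. Every concept is at distance less than $b$ from a member of $B$, and hence at distance at most $a$. So for each $h\in C^r$ there is an $\bar h\in B^r$ with
\begin{equation}\label{eq:round}
  \delta(h,\bar h)\leq\mu^r(h\neq\bar h)\leq\tau.
\end{equation}
From now on we use only~\eqref{eq:round} and the separation of $B$. We may assume $b<1$: if $b=1$, then $r\geq2$, and we can use any $b'\in[1/r,1)$ with the same $B$ and let $b'\to1$. We may also assume that $\sigma_0\leq1$ in~\eqref{eq:sigma}, since otherwise~\eqref{eq:upper} is trivial.

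Take $i_0=0$ and $f_0=\bot$. Call a level $i\geq1$ \emph{coarse} if $2^{-i}\geq\tau$, and \emph{fine} otherwise. Set $k_i=\lceil K_2i/b\rceil$ at coarse levels and $k_i=r$ at fine levels. By~\eqref{eq:Gamma},
\begin{equation}\label{eq:Gamma-bound}
  \Gamma\leq K\sqrt{\frac d{bn}}\sum_{j\geq1}j2^{-j/2}+4\sqrt{\frac{dr}n}\sum_{j:\,2^{-j}<\tau}\sqrt{j2^{-j}}
  \leq K\left(\sqrt{\frac d{bn}}+\sqrt{\frac{dr\tau}n\log\frac e\tau}\right).
\end{equation}
Let $I\geq0$ be the largest integer with $2^IM_I\leq n$ and $2^{-I}\geq\sigma_0$. By~\eqref{eq:last}, $2^{-I}\leq2\Gamma+2\sigma_0$.

For each coarse level $i\leq I$, compute $\cL_i$ from the first $2n$ examples by Proposition~\ref{prop:list} with $\sigma=2^{-i}$. Then $|\cL_i|\leq2000\cdot16^i\leq e^{11i}\leq e^{k_i}$. At fine levels use any one-element list. Run the rule of Proposition~\ref{prop:chain} on the remaining $2n$ examples.

Fix $D$ and $h\in C^r$, and condition on the lists. At fine levels take $h_i=h$, which is allowed because $k_i=r$. At coarse levels take $h_i=\bar h$ if $\bar h$ is within distance $k_i$ of $\cL_i$, and $h_i=\bot$ otherwise. Let $F_i$ be the event that $h_i=\bot$ and $s(\bar h)\geq2^{-i}$. Outside $F_i$, inequality~\eqref{eq:round} gives $\delta(h,h_i)\leq2\cdot2^{-i}$. Hence Proposition~\ref{prop:chain} applies with
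\[
  \xi=2+\sum_{i\leq I}2^i\one_{F_i}.
\]
For $i\leq I$ we have $2^{-i}n\geq M_i\geq i^2/2$. Proposition~\ref{prop:list} thus gives $\Prb(F_i)\leq4e^{-i^2/16}$, and $\E\xi\leq K$. Averaging over the lists and taking the supremum over $h$, the expected excess risk is at most $K(\Gamma+\sigma_0)$. Since $d/(bn)\leq\sigma_0\leq1$, inequality~\eqref{eq:Gamma-bound} bounds this by
\begin{equation}\label{eq:almost}
  K\left(\sqrt{\frac{dr\tau}n\log\frac e\tau}+\sqrt{\frac d{bn}}+\frac{\log(br)}{\lambda(b)n}\right).
\end{equation}
Alternatively, apply the same argument to the class $B$, with $0$ in place of $\tau$, and use $L_D(B^r)\leq L_D(C^r)+\tau$. This replaces the first term of~\eqref{eq:almost} by $\tau$. The better of the two rules satisfies~\eqref{eq:upper}.

Suppose now that no distance exceeds $1/r$. A single fixed $\bar h\in C^r$ then satisfies~\eqref{eq:round} for all $h$, and has excess risk at most $\tau$. If $\tau>0$, we can instead apply Proposition~\ref{prop:chain} with $i_0=\lfloor\log_2(1/\tau)\rfloor$, $f_{i_0}=\bar h$, $k_i=r$, $\cL_i=\{\bar h\}$, $h_i=h$, $\xi=1$, and $I$ as large as possible. All levels are fine, so~\eqref{eq:Gamma} and~\eqref{eq:last} bound the excess risk by the first term of~\eqref{eq:almost}.

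Replacing $n$ by $\lfloor n/4\rfloor$ proves~\eqref{eq:upper} for $n\geq4$. For $n<4$ it follows from the trivial bound $1$ in the first case, and from the bound $\tau$ in the second.

It remains to deduce the upper bound in~\eqref{eq:sandwich}. The sum of the last two terms in~\eqref{eq:upper}, truncated at one, is at most $\sqrt d\,\psi_{n,r}(b)$. If $ra\leq1/n$, the first term is at most $ra=\psi_{n,r}(a)$. Otherwise it is at most $\sqrt{d\log(en)}\,\psi_{n,r}(a)$. Since $\psi_{n,r}$ is continuous and $a,b$ lie in the closure of $\Delta$, the bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pair}]
Proposition~\ref{prop:pair} leaves only the upper bound for $p>1/r$. This is~\eqref{eq:upper} with $d=1$, $a=0$, and $b=p$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:three}]
We have $ra\log(e/(ra))\leq1$, $1/b\leq r$, and $\log(br)/\lambda(b)\leq r$. So~\eqref{eq:upper} always gives the upper bound $K\min\{1,\sqrt{dr/n}\}$. Any fixed positive $p\in\Delta$ gives the lower bound $\kappa\,\psi_{n,r}(p)\geq\kappa p/\sqrt n$.

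If $\gamma>0$, these two bounds settle the finitely many $r\leq1/\gamma$. For $r>1/\gamma$ we have $a=0$ and $b=\gamma$, and the curve lies between $\kappa\,\psi_{n,r}(\gamma)$ and $K\sqrt d\,\psi_{n,r}(\gamma)$. This gives (i). It also gives (ii), because the difference between $(\log r)/n$ and $\log(\gamma r)/n$ is absorbed by the term of order $n^{-1/2}$.

If $\gamma=0$, the integers $r=\lfloor1/p\rfloor$ with $p\in\Delta\setminus\{0\}$ form an infinite set. For each of them $1/2\leq rp\leq1$, so $\psi_{n,r}(p)\geq\frac12\min\{1,\sqrt{r/n}\}$. This gives (iii).
\end{proof}

Two examples show that the qualifications in these statements are needed. First, the logarithm in the first term of~\eqref{eq:upper} cannot be removed, even for $r=d=1$. Let $C$ consist of the indicators of single points of $[N]$, with $\mu$ uniform, so that $a=2/N$. Let the label be $1$ with probability $1/2+\alpha$ at one unknown point and $1/2-\alpha$ elsewhere. Any two such distributions have divergence at most $32\alpha^2/N$, and every predictor other than the correct indicator has excess risk at least $2\alpha/N$. For large $N$ and $n\geq N\log N$, Fano's inequality~\cite[Chapter~2]{Tsybakov} with $\alpha=\kappa\sqrt{(N\log N)/n}$ gives a lower bound of order $\sqrt{(\log N)/(Nn)}$. Taking $n=N^2$ shows that the factor $\sqrt{\log(en)}$ in~\eqref{eq:sandwich} is attained.

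Second, the rate in (iii) need not hold for all $r$. Let $C$ consist of zero and the indicators of disjoint sets of measures $p_1>p_2>\cdots$. If $r=\lfloor p_{i+1}^{-1/3}\rfloor>1/p_i$, then $a\leq2r^{-3}$ and $b=p_i$. So~\eqref{eq:upper} is at most $K\bigl((p_in)^{-1/2}+(\log r)/(p_in)\bigr)$. For a rapidly decreasing sequence, $r$ is arbitrarily large compared with $1/p_i$.

\section{Conclusion}

Under uniform marginals, the classes $\F$, $\G$, and thresholds on $[0,1]$ all have VC dimension one and single-instance rate $n^{-1/2}$. Their distance sets are $\{0,1\}$, $\{0,1/2\}$, and $[0,1]$. For $r\leq n$, the rates of their direct sums are therefore $n^{-1/2}$, $n^{-1/2}+(\log r)/n$, and $\sqrt{r/n}$, respectively. The separation between $\F$ and $\G$ is absent until $\log r$ exceeds the order of $\sqrt n$. At a fixed marginal, the factor $\sqrt r$ occurs for arbitrarily large $r$ exactly when the class contains pairs of concepts at arbitrarily small positive distances.

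\begin{thebibliography}{HMR+23}

\bibitem[AB07]{AudibertBousquet}
J.-Y. Audibert and O. Bousquet.
Combining PAC-Bayesian and generic chaining bounds.
\emph{Journal of Machine Learning Research}, 8, 2007.

\bibitem[ABD26]{AB}
S. Ashkezari and S. Ben-David.
Optimal multiclass online regret with arbitrary label spaces.
arXiv:2610.32339, 2026.

\bibitem[ACSZ23]{ACSZ}
I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, and N. Zhivotovskiy.
Optimal PAC bounds without uniform convergence.
In \emph{FOCS}, 2023. arXiv:2304.09167.

\bibitem[BI91]{BI}
G. M. Benedek and A. Itai.
Learnability with respect to fixed distributions.
\emph{Theoretical Computer Science}, 86, 1991.

\bibitem[CEH+25]{Cohen}
A. Cohen, L. Erez, S. Hanneke, T. Koren, Y. Mansour, S. Moran, and Q. Zhang.
Sample complexity of agnostic multiclass classification: Natarajan dimension strikes back.
arXiv:2511.12659, 2025.

\bibitem[DGL96]{DGL}
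L. Devroye, L. Gy\"orfi, and G. Lugosi.
\emph{A Probabilistic Theory of Pattern Recognition}.
Springer, 1996.

\bibitem[HLW94]{HLW}
D. Haussler, N. Littlestone, and M. K. Warmuth.
Predicting $\{0,1\}$-functions on randomly drawn points.
\emph{Information and Computation}, 115, 1994.

\bibitem[HMR+23]{HMRST}
S. Hanneke, S. Moran, V. Raman, U. Subedi, and A. Tewari.
Multiclass online learning and uniform convergence.
In \emph{COLT}, 2023.

\bibitem[HMS26]{HMS}
R. Holzman, S. Moran, and A. Shlimovich.
Uniform laws of large numbers in product spaces.
arXiv:2603.24493, 2026.

\bibitem[HMW24]{HMW}
S. Hanneke, S. Moran, and T. Waknine.
Open problem: Direct sums in learning theory.
In \emph{COLT}, PMLR 247:5325--5329, 2024. See also arXiv:2403.10889, Section~6.

\bibitem[IJKW08]{IJKW}
R. Impagliazzo, R. Jaiswal, V. Kabanets, and A. Wigderson.
Uniform direct product theorems: simplified, optimized, and derandomized.
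In \emph{STOC}, 2008.

\bibitem[LHJG26]{Li}
X. Li, A. Han, J. Jiang, and J. Gao.
Optimistic rates for multiclass PAC learning.
arXiv:2608.10869, 2026.

\bibitem[MDG26]{MDG}
M. More, A. Das, and D. Gupta.
A rate separation for agnostic direct sums.
arXiv:2608.06951, 2026.

\bibitem[Pab26]{Pabbaraju}
C. Pabbaraju.
The optimal sample complexity of multiclass and list learning.
arXiv:2604.24749, 2026.

\bibitem[Tsy09]{Tsybakov}
A. B. Tsybakov.
\emph{Introduction to Nonparametric Estimation}.
Springer, 2009.

\end{thebibliography}

\end{document}
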